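# How much smoothness does the robustness of volatility estimators require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A latent log price $X$ is observed through a Markov kernel with conditional mean $f$. Li and Mykland gave a central limit theorem for the two scales realized volatility when $f$ is twice continuously differentiable, and the later rate-optimal theory assumes that $f(X)$ is an Itô semimartingale. We show that the exact requirement is three halves of a derivative in mean square: $\int_J(f'(x+u)-f'(x))^2dx=o(u)$ on compact intervals $J$. Under mild regularity of the volatility, this condition gives the central limit theorem both for the edge-corrected two scales estimator and for pre-averaging at rate $n^{1/4}$, although $f(X)$ need not be a semimartingale. For the two scales estimator the condition is also necessary. If $f'$ has only $s<1/2$ derivatives, no estimator attains the rate $n^{1/4}$ uniformly, and the minimax error is of order $n^{-2s/(2s+3)}$.

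## 1. Introduction

Li and Mykland [18] model market microstructure by a Markov kernel $Q$. Given the latent log price $X$, the observations are independent and the one at time $t$ has law $Q(X_t,\cdot)$. Let $f(x)$ be the mean of $Q(x,\cdot)$. Their main theorem says that the two scales realized volatility (TSRV) of Zhang, Mykland and Aït-Sahalia [22] estimates the quadratic variation of $f(X)$ at rate $n^{1/6}$, with a mixed normal limit, provided $f\in C^2$ and $f'\ne0$. They also show that the estimator diverges under pure rounding, where $f$ is a step function. They leave open where, between these cases, robustness ends.

Later work improved other parts of the result. The optimal rate $n^{1/4}$ (Gloter and Jacod [9]) is attained by multiscale estimators [21], realized kernels [5] and pre-averaging [13, 15], the last under general contamination kernels. The asymptotic variance was reduced in [20, 3, 14]. Kalnina and Linton [17] and Chen and Mykland [7] removed an edge bias of the TSRV. All these limit theorems take the conditional mean of the observations to be an Itô semimartingale with locally bounded drift. In the present model this essentially asks for a locally bounded $f''$.

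The quadratic variation of $f(X)$ exists for much rougher $f$; see Bouleau and Yor [6], Föllmer, Protter and Shiryaev [8] and Lowther [19]. We know of no distribution theory for its estimators in that range. The work closest in method is that of Jacod [12] on discrete approximations of local time, and of Altmeyer [1, 2] on occupation time functionals with Sobolev integrands. Altmeyer also trades smoothness of the function against smoothness of the volatility.

This paper locates the boundary. In Section 2 we prove a central limit theorem with an explicit bias term, and show that the bias is negligible when $f'$ has half a derivative in $L^2$. In Section 3 we show that this condition is necessary for the TSRV, apply it to rounding, and find the best rate available to any estimator when $f'$ is rougher.

The starting point is an elementary identity. If $G'=f'^2$, then

$$(f(y)-f(x))^2=(y-x)(G(y)-G(x))-D(x,y),\tag{1}$$

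where

$$D(x,y)=\frac12\iint_{[x,y]^2}(f'(u)-f'(v))^2\,du\,dv .$$

Here and below $[x,y]$ is the interval with endpoints $x$ and $y$, in either order. The first term in (1) is linear in $f'^2$, and it obeys a central limit theorem with little or no smoothness. The second is nonnegative and carries the bias.

## 2. Robustness under minimal smoothness

### 2.1. Setup

The time interval is $[0,1]$, and $t_i=i/n$. On a filtered space satisfying the usual conditions, with $\mathcal F=\mathcal F_1$, let

$$dX_t=\mu_t\,dt+\sigma_t\,dB_t,$$

where $\mu$ and $\sigma$ are continuous and adapted, and $\sigma$ does not vanish. Given $\mathcal F$, the observations $Y_0,\dots,Y_n$ are independent and $Y_i$ has law $Q(X_{t_i},\cdot)$. Let $f(x)$ and $g(x)$ be the mean and variance of $Q(x,\cdot)$, and put $\varepsilon_i=Y_i-f(X_{t_i})$. Our two basic conditions are the following.

**(N)** $g$ is continuous, and $\int|y-f(x)|^{2+\eta}Q(x,dy)$ is locally bounded for some $\eta\in(0,2]$.

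**(F)** $f$ is locally absolutely continuous and $f'\in L^4_{\rm loc}$.

The target is

$$IV=\int_0^1c_t\,dt,\qquad c_t=f'(X_t)^2\sigma_t^2 .$$

Condition (F) makes $\int_0^1c_t^2\,dt$ finite. This integral appears in the limiting variance.

The regularity of $\sigma$ is indexed by $\beta\in[0,1/2]$.

**(V$_\beta$)** There are stopping times $\tau_l\uparrow\infty$ such that $E(\sigma_{t\wedge\tau_l}-\sigma_{s\wedge\tau_l})^2\le C_l|t-s|^{2\beta}$.

Condition (V$_0$) always holds. Condition (V$_{1/2}$) holds if $\sigma$ is an Itô process with locally bounded coefficients.

For a compact interval $J$, let $\Omega_J(u)=\int_J(f'(x+u)-f'(x))^2dx$. The critical smoothness condition is

**(S)** $\Omega_J(u)=o(u)$ as $u\downarrow0$, for every compact interval $J$.

Write $H^r$ for the $L^2$ Sobolev space of order $r$. Condition (S) holds if $f'\in H^{1/2}_{\rm loc}$, or if $f'$ is locally Hölder of an order above $1/2$. It fails if $f'$ has a jump.

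We treat two estimators together. Take weights $w_1,\dots,w_k$, set $w_j=0$ for all other $j$, and let $d_j=w_{j+1}-w_j$, $a=\sum w_j^2$ and $b=\sum d_j^2$. With $\Delta Y_p=Y_p-Y_{p-1}$, define

$$\widehat{IV}_n=\frac1a\sum_{i=1}^{n-k}\Big\{\bar Y_i^2-\frac12\sum_{j=0}^kd_j^2(\Delta Y_{i+j})^2\Big\},\qquad \bar Y_i=\sum_{j=1}^kw_j\Delta Y_{i+j}.$$

*Two scales.* Take $w_j=1$ and $k/n^{2/3}\to\theta>0$. Put $w=1_{[0,1]}$, $r_n=n^{1/6}$ and

$$V=\frac{4\theta}3\int_0^1c_t^2\,dt+\frac8{\theta^2}\int_0^1g(X_t)^2dt .$$

*Pre-averaging* [13, 15]. Take $w_j=w(j/(k+1))$ and $k/n^{1/2}\to\theta>0$. Here $w\not\equiv0$ is continuous, vanishes outside $(0,1)$, and is piecewise $C^1$ on finitely many closed pieces. Put $r_n=n^{1/4}$ and

$$V=4\theta A_0\int_0^1c_t^2\,dt+\frac{8A_1}\theta\int_0^1c_t\,g(X_t)\,dt+\frac{4A_2}{\theta^3}\int_0^1g(X_t)^2dt .$$

In these formulas $\kappa(x)=\int w(y)w(y+x)\,dy/\int w^2$ and $A_m=\int_0^1(\kappa^{(m)})^2$. For the two scales weights, $A_0=1/3$.

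**Remark 1.** Up to a shift of one index, our two scales estimator is the edge-corrected TSRV of [17, 7]. The original TSRV exceeds it by

$$\frac1n\sum_p(\Delta Y_p)^2-\frac1{2k}\sum_{p\le k\ {\rm or}\ p>n-k}(\Delta Y_p)^2+O_P(1/k).$$

This tends to $2\int_0^1g(X_t)dt-g(X_0)-g(X_1)$. Thus, as observed in [7], the correction is needed when $g$ is not constant, and Theorem 1 of [18] should be read with it. If $g$ is constant and the fourth moments are locally bounded, the difference is $O_P(k^{-1/2})$, and our limit theorems apply to the original TSRV as well.

Finally, for a random function $H(s,t)$ of two times, let

$$\mathcal A_n[H]=-\frac1a\sum_{i=1}^{n-k}\ \sum_{0\le j<l\le k}d_jd_l\,H(t_{i+j},t_{i+l}),\qquad D_n=\mathcal A_n[D(X_s,X_t)].$$

For the two scales weights, $D_n=k^{-1}\sum_iD(X_{t_i},X_{t_{i+k}})\ge0$.

### 2.2. The limit theorem

Stable convergence refers to $\mathcal F$, and $Z$ is a standard normal variable independent of $\mathcal F$.

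**Theorem 1.** *Assume (N), (F) and (V$_\beta$), and consider either estimator.*

*(i) If $f'^2\in H^{1-2\beta}_{\rm loc}$, which is automatic when $\beta=1/2$, then*

$$r_n(\widehat{IV}_n-IV+D_n)\to V^{1/2}Z\quad\text{stably}.$$

*(ii) If $0<s\le1$ and $\Omega_J(u)=O(u^{2s})$ for every compact $J$, then $D_n=O_P(r_n^{-2s})$. Under (S), $D_n=o_P(r_n^{-1})$.*

*(iii) We have*

$$r_n(\widehat{IV}_n-IV)\to V^{1/2}Z\quad\text{stably}\tag{2}$$

*in each of two cases: (a) (S) holds and $\beta>1/4$; (b) $f'\in H^1_{\rm loc}$ and $\sigma$ is merely continuous.*

The theorem compares with earlier results as follows.

- Case (b) contains the theorem of [18], read as in Remark 1. It needs only $f''\in L^2_{\rm loc}$ and $2+\eta$ moments, and it allows $f'$ to vanish.
- Case (a) goes beyond semimartingales with no loss in rate or variance. For instance, $f'$ may be a nowhere differentiable function that is Hölder of order $0.6$. Then $f$ is not a difference of convex functions, so $f(B)$ is not a semimartingale [10].
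- Part (i) shows that when $\sigma$ is an Itô process, the whole first-order effect of the roughness of $f$ is the term $D_n$.

### 2.3. Proof of Theorem 1

We first localize. Changing the sign of $B$ if needed, assume $\sigma>0$. Stop $\sigma$ at $\tau_l$ and truncate it to $[1/L,L]$, and truncate $\mu$ to $[-L,L]$. Truncation is Lipschitz, so it preserves the bound in (V$_\beta$). Next take a smooth compactly supported $\chi$ equal to one on $[-L,L]$. Replace $f'$ by $\chi f'$, keeping $f(0)$, and replace $\varepsilon_i$ by $\chi(X_{t_i})\varepsilon_i$. The new model agrees with the old one on an event in $\mathcal F$ whose probability tends to one as $l,L\to\infty$.

We may therefore assume that $|\mu|\le L$, that $1/L\le\sigma\le L$, that $f'$ has compact support, and that the moments in (N) are bounded. We continue $X$ to $[0,2]$ with frozen coefficients. Constants $C$ may depend on these bounds and on $w$.

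Define

$$\rho(h)=\sup_{|t-s|\le h}\|\sigma_t-\sigma_s\|_{L^2(P)},\qquad \rho^*(h)=\sqrt h+\sum_{j\ge0}2^{-j/2}\rho(2^jh).$$

Both functions are nondecreasing and tend to zero as $h\to0$. Moreover $\rho(h)\le Ch^\beta$, and if $\beta<1/2$ then $\rho^*(h)\le Ch^\beta$ for $h\le1$.

For $u\in L^2(\mathbb R)$, let $\omega(u,\delta)=\sup_{|y|\le\delta}\|u(\cdot+y)-u\|_2$. Plancherel's formula, averaged over $y\in[0,\delta]$, gives

$$\int|\hat u(\xi)|^2\min(1,\delta^2\xi^2)\,d\xi\le C\,\omega(u,\delta)^2.\tag{3}$$

Lemmas 1 and 2 concern an arbitrary grid $s_l=s_0+lh$, $0\le l\le N$, in $[0,1]$, with $h\le1$. In them we write $\delta=\sqrt h$, $X_l=X_{s_l}$, $\sigma_l=\sigma_{s_l}$ and $\pi_\delta(x)=\delta^{-1}(1+|x|/\delta)^{-2}$.

**Lemma 1.** *Let $u\ge0$, let $q\ge0$, and let $s_l'\in[s_l,s_l+h]$ be deterministic. Then:*

*(a) $E\int_0^2u(X_t)\,dt\le C\|u\|_1$ and $h\sum_lE(\pi_\delta*u)(X_l)\le C\|u\|_1$.*

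*(b) $\sum_lE\big[|X_{s_l'}-X_l|^q\,1\{x\in[X_l,X_{s_l'}]\}\big]\le C_q\delta^{q-1}$ for every $x$.*

*(c) $\sum_lE(F(X_{s_l'})-F(X_l))^2\le C\|F'\|_2^2$ for absolutely continuous $F$.*

*(d) $\sum_{l<N}E\,D(X_l,X_{l+1})\le C\omega(f',\delta)^2$.*

**Proof.** By Tanaka's formula, the expected local time of $X$ is bounded uniformly in the level. The occupation formula then gives the first bound in (a).

Next, $\pi_\delta(y')\ge\pi_\delta(y)(1+|y'-y|/\delta)^{-2}$. For $t\in[s_l,s_l+h]$ we have $E(|X_t-X_l|\mid\mathcal F_{s_l})\le C\delta$. Jensen's inequality therefore gives

$$\pi_\delta(X_l-x)\le C\,E(\pi_\delta(X_t-x)\mid\mathcal F_{s_l}).$$

Integrate over $t$, sum over $l$, and use the first bound. This yields $h\sum_lE\pi_\delta(X_l-x)\le C$, which proves (a).

For (b), let $\Delta=X_{s_l'}-X_l$. The indicator is at most $(1+|\Delta|/\delta)^2\delta\,\pi_\delta(X_l-x)$. The $l$th term thus has conditional mean at most $C_q\delta^{q+1}\pi_\delta(X_l-x)$, and the bound just proved applies.

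Part (c) follows from (b) and $(F(y)-F(x))^2\le|y-x|\int_{[x,y]}F'^2$.

For (d), let $y>0$. If both $x$ and $x+y$ lie in $[X_l,X_{l+1}]$, then $y\le|X_{l+1}-X_l|$. By (b), the expected number of such $l$ is at most $C\delta^{-1}(1+y/\delta)^{-4}$. Since $\|f'(\cdot+y)-f'\|_2\le(1+y/\delta)\,\omega(f',\delta)$, integration over $x$ and $y$ proves (d). $\square$

Now let $\varphi\in L^2(\mathbb R)$, let $G'=\varphi$, and define

$$T(x,y)=\int_x^y(2z-x-y)\varphi(z)\,dz .$$

We have $(y-x)(G(y)-G(x))=2\int_x^y(G(z)-G(x))\,dz+T(x,y)$. The Itô–Tanaka formula, applied to an antiderivative of $G$, therefore gives

$$(X_t-X_s)(G(X_t)-G(X_s))=\int_s^t\varphi(X_u)\sigma_u^2\,du+2\int_s^t(G(X_u)-G(X_s))\,dX_u+T(X_s,X_t).\tag{4}$$

The next lemma is the main estimate. It uses a corrector that solves a Poisson equation, as in Gordin's martingale approximation, and a dyadic summation as in Young integration.

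**Lemma 2.** *The sum $\Theta=\sum_{l<N}T(X_l,X_{l+1})$ satisfies*

$$E|\Theta|\le C(\delta+\rho(h))\|\varphi\|_2,\qquad E|\Theta|\le C\delta\rho^*(h)\|\varphi'\|_2,\tag{5}$$

*the second bound for $\varphi\in H^1$. Consequently $E|\Theta|\le C\delta\|\varphi\|_{H^{1-2\beta}}$. If $\beta<1/2$, then also $E|\Theta|\le Ch^\beta\omega(\varphi,\delta)$.*

**Proof.** *Step 1: the corrector.* Let $P_v$ denote convolution with the $N(0,v)$ density. Apply (4) to Brownian motion and use Gaussian integration by parts to get

$$E\,T(x,x+\sqrt vZ)=vP_v\varphi(x)-\int_0^vP_u\varphi(x)\,du .$$

With $z=v\xi^2/2$, the Fourier multiplier of the right side is

$$v\Big(e^{-z}-\frac{1-e^{-z}}z\Big)=(e^{-z}-1)\,v\,m(z),\qquad m(z)=\frac1z-\frac1{e^z-1}.$$

Define $K$ by $\hat K(\xi)=m(\xi^2/2)$. Then $\int K=m(0)=1/2$. The function $m(\xi^2/2)-2/(1+\xi^2)$ is smooth, and it and all its derivatives are $O(|\xi|^{-4})$. Hence $K(x)-e^{-|x|}$ is $C^1$, and $K$ and $K'$ decay faster than any power.

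Write $K_y=y^{-1}K(\cdot/y)$, and put

$$\Psi_v=vK_{\sqrt v}*\varphi,\qquad T_v(x,y)=T(x,y)-\Psi_v(y)+\Psi_v(x).$$

The multiplier identity says that

$$E\,T_v(x,x+\sqrt vZ)=0.\tag{6}$$

From now on $v/h\in[L^{-2},L^2]$. We prove the two bounds in (5) together, taking $u=\varphi$ for the first and $u=\delta\varphi'$ for the second.

Let $M$ be the uncentred Hardy–Littlewood maximal operator, which is bounded on $L^2$. For almost every $y$,

$$\partial_yT(x,y)=\int_x^y(\varphi(y)-\varphi(z))\,dz .$$

This is bounded by $2|y-x|M\varphi(y)$, and in the second case by $|y-x|^2M\varphi'(y)$. In both cases $|\Psi_v'|\le C\delta\,\pi_\delta*|u|\le C\delta Mu$. Hence

$$|\partial_yT_v(x,y)|\le C\delta(1+|y-x|/\delta)^2Mu(y).$$

Integrating between $y$ and $y'$ gives

$$|T_v(x,y)-T_v(x,y')|\le C\delta|y-y'|\Big(1+\frac{|y-y'|}\delta\Big)^2\Big(1+\frac{|y'-x|}\delta\Big)^2MMu(y').\tag{7}$$

Similarly, integrating from $x$ and using $T_v(x,x)=0$,

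$$|T_v(x,y')|\le C\delta^2(1+|y'-x|/\delta)^3MMu(y').\tag{8}$$

*Step 2: Gaussian increments.* Put $v_l=\sigma_l^2h$ and $X'_{l+1}=X_l+\sigma_l(B_{s_{l+1}}-B_{s_l})$, and let

$$e_l=X_{l+1}-X'_{l+1},\qquad \zeta_l=(1+|X'_{l+1}-X_l|/\delta)^3MMu(X'_{l+1}).$$

Conditionally on $\mathcal F_{s_l}$, the variable $X'_{l+1}$ is Gaussian. So $E(\zeta_l^2\mid\mathcal F_{s_l})\le C(\pi_\delta*(MMu)^2)(X_l)$, and Lemma 1(a) gives

$$\sum_lE\zeta_l^2\le Ch^{-1}\|u\|_2^2 .$$

Since $\sigma$ is bounded, Burkholder's inequality gives $E|e_l|^q\le C\delta^q(\delta+\rho(h))^2$ for $2\le q\le6$. By (7), the Cauchy–Schwarz inequality and $N\le1/h$,

$$E\sum_l|T_{v_l}(X_l,X_{l+1})-T_{v_l}(X_l,X'_{l+1})|\le C(\delta+\rho(h))\|u\|_2 .$$

By (6), the variables $T_{v_l}(X_l,X'_{l+1})$ are martingale differences. By (8), their sum has $L^2$ norm at most $C\delta\|u\|_2$. It remains to bound

$$\sum_{l<N}\{\Psi_{v_l}(X_{l+1})-\Psi_{v_l}(X_l)\}.$$

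*Step 3: summation by parts.* Let $\Phi_v=\Psi_v$ in the first case, and $\Phi_v=\Psi_v-v\varphi/2$ in the second. We claim that

$$|\Phi_v|+h|\partial_v\Phi_v|\le Ch\,\pi_\delta*|u|.\tag{9}$$

Indeed, $\partial_v\Psi_v=K^\circ_{\sqrt v}*\varphi$, where $K^\circ(x)=(K(x)-xK'(x))/2$ is rapidly decreasing and has integral $1/2$. This proves (9) in the first case. In the second case, use

$$K_y*\varphi-\varphi/2=y\,\tilde K_y*\varphi',\qquad \tilde K(x)=\int_{-\infty}^xK-\tfrac12 1\{x\ge0\},$$

and the same formula for $K^\circ$. Both new kernels are rapidly decreasing, so (9) follows.

Now

$$\sum_{l<N}\{\Phi_{v_l}(X_{l+1})-\Phi_{v_l}(X_l)\}=\Phi_{v_N}(X_N)-\Phi_{v_0}(X_0)+\sum_{l=1}^N(\Phi_{v_{l-1}}-\Phi_{v_l})(X_l).$$

By (9), the boundary terms are at most $Ch\delta^{-1/2}\|u\|_2$, and the last sum is at most $Ch\sum_l|\sigma_l-\sigma_{l-1}|(\pi_\delta*|u|)(X_l)$. The latter has mean at most $C\rho(h)\|u\|_2$, by the Cauchy–Schwarz inequality and Lemma 1(a). This proves the first bound in (5).

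In the second case one term is left, namely $h\Sigma_0/2$, where

$$\Sigma_j=\sum_{l<N}\sigma^2_{2^j\lfloor l/2^j\rfloor}\big(\varphi(X_{l+1})-\varphi(X_l)\big).$$

Suppose $2^j<N$. Then $\Sigma_j-\Sigma_{j+1}$ is a sum over at most $2/(2^jh)$ blocks of the grid of step $2^jh$, the last block possibly incomplete. Each summand is an increment of $\sigma^2$ over time $2^jh$, multiplied by the increment of $\varphi(X)$ over the block. By Lemma 1(c),

$$E|\Sigma_j-\Sigma_{j+1}|\le C(2^jh)^{-1/2}\rho(2^jh)\|\varphi'\|_2 .$$

Once $2^j\ge N$, the sum $\Sigma_j$ telescopes and $E|\Sigma_j|\le C\|\varphi'\|_2$. Thus $hE|\Sigma_0|\le C\delta\rho^*(h)\|\varphi'\|_2$, and (5) is proved.

*Step 4: consequences.* For $\beta=1/2$, use the first bound in (5). For $\beta<1/2$, split $\varphi$ at frequency $1/\delta$. Apply the first bound to the high frequencies and the second to the low ones. This gives

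$$E|\Theta|\le Ch^\beta\Big(\int|\hat\varphi(\xi)|^2\min(1,\delta^2\xi^2)\,d\xi\Big)^{1/2}.$$

Conclude with (3) and with $\min(1,\delta^2\xi^2)\le|\delta\xi|^{2(1-2\beta)}$. $\square$

In the rest of the paper, $h=k/n$ and $\delta=\sqrt h$. For both estimators $r_n\delta\to\sqrt\theta$, $a\asymp k$ and $\sum|d_j|\le C$.

For fixed $j<l$, the sum over $i$ in $\mathcal A_n[H]$ splits into $l-j$ sums along grids of step $(l-j)/n\le h$. Also $a^{-1}\sum_{j<l}|d_jd_l|(l-j)\le C$. We obtain the following *averaging bound*:

$$E|\mathcal A_n[H]|\le C\sup E\Big|\sum_lH(s_l,s_{l+1})\Big|,\tag{10}$$

where the supremum is over all grids of step at most $h$.

Put $Z_t=f(X_t)$ and $\bar Z_i=-\sum_jd_jZ_{t_{i+j}}$, and let $S_n=a^{-1}\sum_i\bar Z_i^2$. Since $\sum d_j=0$, we have $S_n=\mathcal A_n[(Z_t-Z_s)^2]$. By (1),

$$S_n-IV=\Lambda_n(f'^2)-D_n,\tag{11}$$

where

$$\Lambda_n(\varphi)=\mathcal A_n\big[(X_t-X_s)(G(X_t)-G(X_s))\big]-\int_0^1\varphi(X_t)\sigma_t^2\,dt .$$

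Lemma 1 and (10) give

$$ES_n\le C\|f'\|_2^2,\qquad E|D_n|\le C\omega(f',\delta)^2.\tag{12}$$

**Lemma 3.** *For $\varphi\in H^{1-2\beta}$,*

$$\delta^{-1}\Lambda_n(\varphi)\to\Big(4A_0\int_0^1\varphi(X_t)^2\sigma_t^4\,dt\Big)^{1/2}Z\quad\text{stably}.$$

*Moreover, if $\beta<1/2$, then for every $\varphi\in L^2$ and every sufficiently large $k\le n/2$,*

$$E|\Lambda_n(\varphi)|\le C\big(\delta\|\varphi\|_2+h^\beta\omega(\varphi,\delta)\big).\tag{13}$$

**Proof.** Apply $\mathcal A_n$ to the three terms of (4). We use $\sum_{j<r}d_j=w_r=-\sum_{l\ge r}d_l$.

The first term becomes an integral of $\varphi(X_u)\sigma_u^2$ with weight $a^{-1}\sum_iw_{p-i}^2$ on $(t_{p-1},t_p]$. This weight lies in $[0,1]$ and equals one on $(h,1-h]$. By the Cauchy–Schwarz inequality and Lemma 1(a), the resulting edge error has $L^1$ norm at most $C\delta\|\varphi\|_2$. It is $O(h)$ if $\varphi$ is bounded.

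Along a grid of step at most $h$, the sum of the second terms has $L^1$ norm at most $C\delta\|\varphi\|_2$. This follows from Itô's isometry and Lemma 1(c).

Lemma 2 controls the third term. With (10) we obtain (13), and also

$$E|\Lambda_n(\varphi)|\le C\delta\|\varphi\|_{H^{1-2\beta}} .$$

By Lemma 1(a), the limiting standard deviation is continuous in probability as a function of $\varphi\in L^2$. By linearity and density, it therefore suffices to prove the limit theorem for $\varphi\in C_c^\infty$.

For such $\varphi$, the third term is $O_P(\delta\rho^*(h))=o_P(\delta)$ by (5). Summing by parts in the second term gives

$$\Lambda_n(\varphi)=\int_0^1U_u\,dX_u+o_P(\delta),\qquad U_u=2\int_0^u\kappa_n(u,v)\,dG(X_v).$$

Here $\kappa_n(u,v)=a^{-1}\sum_iw_{p-i}w_{q-i}$ for $u\in(t_{p-1},t_p]$ and $v\in(t_{q-1},t_q]$. This kernel is bounded by one and vanishes for $u-v\ge h$. For $u\in(h,1-h]$ it equals $\kappa((u-v)/h)+O(1/k)$.

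We have $dG(X_v)=\varphi(X_v)\sigma_v\,dB_v+O(1)\,dv$, and $\varphi(X)\sigma$ is bounded and continuous. Thus $EU_u^2\le C\delta^2$. Freezing the coefficient at time $u-h$ and then using its continuity, we get, uniformly in $u\in(h,1-h]$,

$$\delta^{-1}U_u=2\varphi(X_u)\sigma_u\,\xi_u+o_{L^2}(1),\qquad \xi_u=\delta^{-1}\int_{u-h}^u\kappa\Big(\frac{u-v}h\Big)dB_v .$$

The process $\xi$ is centred, stationary, Gaussian and $h$-dependent, with variance $A_0$. Let $R$ be any bounded continuous process. Approximating $R$ by step processes shows that, in probability,

$$\int_h^{t}R_u\xi_u\,du\to0,\qquad \int_h^{t}R_u\xi_u^2\,du\to A_0\int_0^tR_u\,du .$$

Hence $\delta^{-1}\int_0^1U\mu\,du\to0$. Moreover, $N^n=\delta^{-1}\int U\sigma\,dB$ satisfies

$$\langle N^n,B\rangle_t\to0,\qquad \langle N^n\rangle_t\to4A_0\int_0^t\varphi(X_u)^2\sigma_u^4\,du$$

in probability for each $t$. For stochastic integrals with respect to $B$, these two limits imply stable convergence to the centred mixed normal law with the limiting bracket as variance [16, Theorem IX.7.3]. $\square$

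We turn to the noise. Let $b_p=\sum_{i=1}^{n-k}d_{p-i}^2$, and define

$$\lambda_p=-\frac2a\sum_id_{p-i}\bar Z_i,\qquad \gamma_{pq}=\frac1a\Big(2\sum_id_{p-i}d_{q-i}+b_p1\{q=p-1\}\Big),\qquad \tilde\varepsilon_p=\sum_{q<p}\gamma_{pq}\varepsilon_q .$$

Expanding the squares gives

$$\widehat{IV}_n=S_n+E_n+R_n,\qquad E_n=\sum_p\varepsilon_p(\lambda_p+\tilde\varepsilon_p),\tag{14}$$

where, with $\Delta Z_p=Z_{t_p}-Z_{t_{p-1}}$,

$$R_n=\frac1{2a}\sum_p\big\{(b_p-b_{p+1})\varepsilon_p^2-b_p(\Delta Z_p)^2-2b_p\Delta Z_p\Delta\varepsilon_p\big\}.$$

**Lemma 4.** *For all sufficiently large $k\le n/2$,*

$$E|R_n|\le Cb/k,\qquad EE_n^2\le C(1/k+nb/k^2).\tag{15}$$

*For the window lengths of Section 2.1 and every real $x$,*

$$E(e^{ixr_nE_n}\mid\mathcal F)\to e^{-x^2V'/2}\quad\text{in probability},\qquad V'=V-4\theta A_0\int_0^1c_t^2\,dt .$$

**Proof.** We have $b_p\le b$ and $\sum_p|b_p-b_{p+1}|\le2b$. Lemma 1(c) gives $E\sum(\Delta Z_p)^2\le C$. These facts bound the first two sums in $R_n$, and a conditional variance calculation bounds the third.

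Young's convolution inequality gives

$$\sum_p\lambda_p^2\le CS_n/k,\qquad \sum_q\gamma_{pq}^2\le Cb/k^2.\tag{16}$$

Given $\mathcal F$, the summands of $E_n$ are martingale differences. So (12) and (16) prove (15).

Note that $b=2$ for two scales and $b\le C/k$ for pre-averaging. In both cases, (12) and (16) give $r_n^2\sum\lambda_p^2=O_P(1)$ and $r_n^2\sum_q\gamma_{pq}^2\le C/n$. Write $g_p=g(X_{t_p})$. We first show that

$$r_n^2\sum_pg_p\Big(\lambda_p^2+\sum_{q<p}\gamma_{pq}^2g_q\Big)\to V'\quad\text{in probability}.\tag{17}$$

For two scales, the $\lambda_p$ are negligible because $r_n^2/k\to0$. Away from the edges, the nonzero coefficients are $\gamma_{p,p-1}=2/k$ and $\gamma_{p,p-k}=-2/k$. Continuity of $g(X)$ gives (17).

For pre-averaging, away from the edges and for $p-k\le q\le p-2$,

$$\gamma_{pq}=-2k^{-2}\kappa''((p-q)/k)+o(k^{-2})$$

uniformly. The term $q=p-1$ is negligible. This produces the limit $4A_2\theta^{-3}\int g(X_t)^2dt$.

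The quantity $(r_n^2\sum g_p\lambda_p^2)^{1/2}$ is a seminorm in $f$, with $L^2(P)$ norm at most $C\|f'\|_2$. The same is true of $(\int c_tg(X_t)\,dt)^{1/2}$. To identify the limit, we may therefore assume $f'\in C_c^\infty$. Itô's formula and freezing of coefficients then give, away from the edges,

$$\lambda_p=\frac2kf'(X_{t_p})\sigma_{t_p}\int_{t_p-h}^{t_p+h}\kappa'\Big(\frac{v-t_p}h\Big)dB_v+o_{L^2}(\delta/k).$$

These Gaussian integrals are $2k$-dependent, with variance $2A_1h$. The $O(k)$ edge terms each have $E\lambda_p^2\le Ch/k^2$. The step process argument of Lemma 3 gives the limit $8A_1\theta^{-1}\int c_tg(X_t)\,dt$. This proves (17).

We now work conditionally on $\mathcal F$. The predictable variance of $r_nE_n$ is $r_n^2\sum g_p(\lambda_p+\tilde\varepsilon_p)^2$. The variables $nr_n^2\tilde\varepsilon_p^2$ are $k$-dependent. By the Marcinkiewicz–Zygmund inequality, they have bounded moments of order $1+\eta/2$. Split them into $k+1$ independent families, each of size about $n/k\to\infty$. The von Bahr–Esseen inequality then shows that

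$$r_n^2\sum_pg_p\{\tilde\varepsilon_p^2-E(\tilde\varepsilon_p^2\mid\mathcal F)\}\to0 .$$

The cross term $r_n^2\sum g_p\lambda_p\tilde\varepsilon_p$ is centred, with conditional variance at most $C(k/n)r_n^2\sum\lambda_p^2\to0$. So the predictable variance tends to $V'$.

Since $f$ is bounded, $\max_p|r_n\lambda_p|\le Cr_n/k$. The Lyapunov sum of order $2+\eta$ is therefore at most

$$C(r_n/k)^\eta\,r_n^2\sum_p\lambda_p^2+Cn^{-\eta/2}\to0 .$$

Apply the martingale central limit theorem [11, Corollary 3.1] conditionally, along subsequences on which these $\mathcal F$-measurable bounds and (17) converge almost surely. This completes the proof. $\square$

**Proof of Theorem 1.** By (11), (14) and (15),

$$r_n(\widehat{IV}_n-IV+D_n)=r_n\Lambda_n(f'^2)+r_nE_n+o_P(1).$$

The first term on the right is $\mathcal F$-measurable and converges stably by Lemma 3. Condition on $\mathcal F$ in the characteristic function and use Lemma 4. This proves (i).

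Part (ii) follows from (12), since $\delta\asymp r_n^{-1}$.

For (iii)(a), condition (S) and (3) show that the localized $f'$ belongs to $H^r$ for every $r<1/2$. For $1/4<r<1/2$, the product of two functions in $H^r(\mathbb R)$ lies in $H^{2r-1/2}(\mathbb R)$; see [4, Chapter 2]. So $f'^2\in H^r$ for every $r<1/2$, and in particular for $r=1-2\beta$. Now apply (i) and (ii).

For (iii)(b), $H^1$ is an algebra and $\Omega_J(u)=O(u^2)$. Apply (i) and (ii) with $\beta=0$. $\square$

## 3. At and below the threshold

### 3.1. The smoothness condition is necessary

A single latent process is enough to test whether a kernel is harmless.

**Theorem 2.** *Assume (N) and (F), and let $X$ be a standard Brownian motion. For the two scales estimator, $n^{1/6}(\widehat{IV}_n-IV)$ converges in law to $V^{1/2}Z$ if and only if (S) holds.*

Combine this with Theorem 1. Among kernels satisfying (N) and (F), those for which the two scales limit theorem (2) holds for every latent process with $\beta>1/4$ are exactly those satisfying (S).

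The semimartingale property is thus neither necessary nor sufficient for (2). The function $f(x)=x+\max(x,0)$ makes $f(X)$ a semimartingale, yet it violates (S).

### 3.2. A case study: bounded error followed by rounding

Consider the two stage model of [18, Section 3]. An independent error is added to the log price. The price is then rounded to the nearest multiple of a tick $\alpha$, with a floor at $\alpha$.

If the error has a compactly supported density $p$, then (N) holds and

$$f'(x)=\sum_{j\ge1}\log\Big(\frac{j+1}j\Big)\,p(x_j-x),\qquad x_j=\log((j+1/2)\alpha).$$

The sum is locally finite, so $f'$ inherits the smoothness of $p$.

For example, take $p(x)\propto(\gamma^2-x^2)^\nu$ on $(-\gamma,\gamma)$, with $\nu>-1/4$, so that (F) holds. Near $x_1-\gamma$ only the first term of the sum is present, so its singularity cannot be cancelled. It follows that $f\in C^2$ only if $\nu>1$.

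For $\nu<1/2$, direct integration gives $\Omega_J(u)=O(u^{2\nu+1})$, and this order is exact when $x_1-\gamma$ is interior to $J$. For $\nu\ge1/2$ we have $\Omega_J(u)=O(u^2\log(1/u))$. Hence (S) holds exactly when $\nu>0$.

Uniform errors, $\nu=0$, are the borderline case. For Brownian $X$, Theorem 1 shows that the TSRV keeps its rate, while Theorem 2 shows that its usual limit law fails.

### 3.3. The best possible rate for rougher contamination

One might hope that another estimator avoids the loss below the threshold. This is not possible.

Fix $0<s<1/2$ and $L\ge2$. Let $\mathcal P(s,L)$ consist of the models in which $f$ is absolutely continuous and

$$|X_0|,\ |\mu|,\ g,\ |f'|\le L,\qquad 1/L\le\sigma\le L,\qquad E(\sigma_t-\sigma_u)^2\le L|t-u|^{1/2},$$

and in which $\Omega_J(u)\le Lu^{2s}$ for all $0<u\le1$ and all intervals $J$ of length one.

**Theorem 3.** *Let $\psi_n=n^{-2s/(2s+3)}$.*

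*(i) The pre-averaging estimator with $k=\lceil n^{(2s+1)/(2s+3)}\rceil$ satisfies*

$$\lim_{A\to\infty}\limsup_n\sup_{\mathcal P(s,L)}P(|\widehat{IV}_n-IV|>A\psi_n)=0 .$$

*(ii) There is $c'>0$ such that*

$$\liminf_n\ \inf_{\widetilde{IV}}\ \sup_{\mathcal P(s,L)}P(|\widetilde{IV}-IV|>c'\psi_n)\ge1/3,$$

*where the infimum is over all estimators. This remains true if $X$ is known to be a standard Brownian motion, the $\varepsilon_i$ are independent standard normal variables, and $f$ is smooth with $1/2\le f'\le3/2$.*

The exponent $2s/(2s+3)$ is below $1/4$ and tends to $1/4$ as $s\uparrow1/2$. So the threshold in (S) belongs to the estimation problem itself. Note also that the optimal window is shorter than the usual $\sqrt n$. With the usual window, Theorem 1(ii) bounds the bias only by $O_P(n^{-s/2})$.

### 3.4. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Sufficiency is Theorem 1(iii). For necessity, suppose that the convergence holds, and put $W_n=r_n(\widehat{IV}_n-IV+D_n)$. By Theorem 1(i) with $\beta=1/2$, the variables $W_n$ and $W_n-r_nD_n$ have the same limit law. Hence

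$$E\{\arctan W_n-\arctan(W_n-r_nD_n)\}\to0 .$$

Since $D_n\ge0$ and $W_n$ is tight, it follows that $D_n/\delta\to0$ in probability.

Fix a compact interval $J$. For $x\in J$, let

$$N_n(x)=\frac\delta k\,\#\{1\le i\le n-k:\ X_{t_i}\le x,\ X_{t_{i+k}}\ge x+\delta\},$$

$$m_n(x)=\int_0^\delta(f'(x+u)-f'(x))^2\,du .$$

The definition of $D$ gives $D_n\ge\delta^{-1}\int_Jm_n(x)N_n(x)\,dx$.

For $t_i\ge1/2$, the event that $X_{t_i}\in[x-\delta,x]$ and $X_{t_{i+k}}-X_{t_i}\ge2\delta$ has probability at least a constant times $\delta$. So $EN_n(x)$ is bounded away from zero, uniformly in $x\in J$ and large $n$.

On each of the $k$ subgrids of step $h$, the expected number of crossings of $x$ is at most $C/\delta$, by Lemma 1(b). This bound holds for every starting point. By the Markov property, the second moment of that number is at most $C/\delta^2$. Hence $EN_n(x)^2\le C$.

The same two moment bounds hold for the average of $N_n$ with weight proportional to $m_n$. If $\int_Jm_n=0$ there is nothing to average, and the next display is trivial. The Paley–Zygmund inequality gives $c'>0$ such that, for large $n$,

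$$P\Big(D_n\ge c'\delta^{-1}\int_0^\delta\Omega_J(u)\,du\Big)\ge c' .$$

Therefore $\delta^{-2}\int_0^\delta\Omega_J\to0$ along the sequence $\delta=\delta_n$. Since $\delta_{n+1}/\delta_n\to1$, the same holds as $\delta\downarrow0$ continuously.

Finally, let $J'$ be the set of points within distance one of $J$. For $0<v<u<1$ we have $\Omega_J(u)\le2\Omega_{J'}(v)+2\Omega_{J'}(u-v)$. Averaging over $v$ gives

$$\Omega_J(u)\le\frac4u\int_0^u\Omega_{J'}(v)\,dv=o(u).\qquad\square$$

**Proof of Theorem 3(i).** The variable $\sup_t|X_t|$ is tight uniformly over the class. We may therefore multiply $f'$ by a fixed cutoff, as in Section 2.3. Then $\|f'\|_2+\|f'^2\|_2\le C$. Since $f'$ is bounded, also $\omega(f',\delta)+\omega(f'^2,\delta)\le C\delta^s$.

The bounds (12), (13) and (15) use no property of the noise beyond the boundedness of $g$. Apply them with $\beta=1/4$ to (11) and (14). For $k_0\le k\le\sqrt n$, where $k_0$ depends only on $w$, we get

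$$\begin{aligned}E|\widehat{IV}_n-IV|&\le C\big(\delta+\delta^{1/2+s}+\delta^{2s}+k^{-1/2}+n^{1/2}k^{-3/2}+k^{-2}\big)\\&\le C\big((k/n)^s+n^{1/2}k^{-3/2}\big).\end{aligned}\tag{18}$$

For the stated $k$, both terms are of order $\psi_n$. $\square$

**Remark 2.** Lepski's selection rule removes the need to know $s$, at a logarithmic cost. Write $\widehat{IV}(k)$ for the estimator with window $k$. Let $k$ range over the powers of two in $[k_0,\sqrt n]$, and put $z(k)=n^{1/2}k^{-3/2}\log^2n$. Choose the largest $\hat k$ such that $|\widehat{IV}(\hat k)-\widehat{IV}(k)|\le2z(k)$ for all $k\le\hat k$.

Let $k^*$ be the largest candidate not exceeding $n^{(2s+1)/(2s+3)}$. By (18) and a union bound, with probability tending to one we have $|\widehat{IV}(k)-IV|\le z(k)$ for all $k\le k^*$. On this event $\hat k\ge k^*$, and the error is at most $3z(k^*)=O(\psi_n\log^2n)$.

**Proof of Theorem 3(ii).** Let $X=B$, and let the noise be standard normal. Put $\ell=n^{-1/(2s+3)}$, so that $\ell^{2s}=\psi_n$. For a small constant $\vartheta\in(0,1/2]$, compare

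$$f_0(x)=x,\qquad f_1(x)=x+\vartheta\ell^{1+s}\sin(x/\ell).$$

We have $|f_1'(x+u)-f_1'(x)|\le2\vartheta|u|^s$, so both models belong to the class.

*Separation of the targets.* Under $f_0$, $IV=1$. Itô's formula gives $\int_0^1\cos(jB_t/\ell)\,dt=O_P(\ell)$ for $j=1,2$. Hence, under $f_1$,

$$IV=1+\tfrac12\vartheta^2\psi_n+o_P(\psi_n).\tag{19}$$

It suffices to show that the two laws of the data are within total variation distance $1/4$ for large $n$. The claim then follows from (19) by the two-point argument, with $c'=\vartheta^2/5$.

*A more informative experiment.* Split each error into two independent $N(0,1/2)$ parts. Under hypothesis $j\in\{0,1\}$, reveal both

$$Y_i'=B_{t_i}+\varepsilon_i',\qquad Y_i''=j\,\vartheta\ell^{1+s}\sin(B_{t_i}/\ell)+\varepsilon_i'',\qquad1\le i\le n .$$

Their sum is $Y_i$, and $Y_0$ carries no information. The law of $Y'$ is the same under both hypotheses.

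Condition on $Y'$ from now on. Let $W$ and $W'$ be independent draws from the conditional law of $(B_{t_i})_{1\le i\le n}$. The standard second moment formula for a Gaussian mixture shows that the $\chi^2$ divergence between the conditional laws of $Y''$ satisfies

$$1+\chi^2=Ee^{\tau\Gamma},\qquad \tau=2\vartheta^2\ell^{2+2s},\qquad \Gamma=\sum_{i=1}^n\sin(W_i/\ell)\sin(W_i'/\ell).\tag{20}$$

*Loss of phase.* Given $W_1,\dots,W_i$, the remaining coordinates are Gaussian, with precision form

$$\mathcal Q(z)=n\sum_{p>i}(z_p-z_{p-1})^2+2\sum_{p>i}z_p^2,\qquad z_i=0 .$$

For $j>i$, the conditional variance of $W_j$ is $\sup_zz_j^2/\mathcal Q(z)$. Take $z_p=(1-|p-j|/m)_+$ with $m=\min(j-i,\lfloor\sqrt n\rfloor)$. Then $\mathcal Q(z)\le2n/m+4m\le6n/m$, so the variance is at least $m/(6n)$.

Let $\mathcal G_i$ be generated by the first $i$ coordinates of $W$ and $W'$. The Gaussian characteristic function gives, whatever the conditional means are,

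$$\big|E\{\sin(W_j/\ell)\sin(W_j'/\ell)\mid\mathcal G_i\}\big|\le e^{-m/(6n\ell^2)} .$$

Put $\bar m=\lceil n\ell^2\rceil$. Since $s<1/2$, both $n\ell^2$ and $\sqrt n/(n\ell^2)$ grow like positive powers of $n$. For large $n$, uniformly in $i\ge0$ and in $Y'$, we conclude that

$$\sum_{j>i}\big|E\{\sin(W_j/\ell)\sin(W_j'/\ell)\mid\mathcal G_i\}\big|\le6n\ell^2+ne^{-\lfloor\sqrt n\rfloor/(6n\ell^2)}\le7\bar m .$$

*Conclusion.* Consider the martingale $E(\Gamma\mid\mathcal G_{(l\bar m)\wedge n})$, $l\ge0$. Its initial value is at most $7\bar m$ in absolute value. It has at most $2\ell^{-2}$ increments, each bounded by $\bar m+14\bar m$. The Hoeffding–Azuma inequality gives

$$Ee^{\tau\Gamma}\le\exp\big(7\tau\bar m+225\,\tau^2\bar m^2\ell^{-2}\big).$$

Because $n\ell^{2s+3}=1$, we have $\tau\bar m\le4\vartheta^2\ell$. Thus, uniformly in $Y'$,

$$1+\chi^2\le\exp(28\vartheta^2\ell+3600\,\vartheta^4).$$

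For small $\vartheta$ and large $n$, this gives $\chi^2\le1/4$. The conditional total variation distance is then at most $\sqrt{\chi^2}/2\le1/4$. Averaging over $Y'$ completes the proof. $\square$

## 4. Conclusion

The robustness of these volatility estimators is governed by the mean square modulus of continuity of $f'$. When its square is $o(u)$, the usual limit theory holds, including at the rate $n^{1/4}$, whether or not $f(X)$ is a semimartingale. When it is not, the limit law of the TSRV fails already for Brownian prices. When it is of order $u^{2s}$ with $s<1/2$, every estimator slows down in the minimax sense, and pre-averaging with a shorter window attains the best rate.

Three questions are not settled here. The exact necessity of (S) is proved for the two scales estimator; for other estimators, Theorem 3 shows only that its exponent cannot be lowered. We do not know whether the restriction $\beta>1/4$ in Theorem 1(iii)(a) is sharp. Finally, we have not tried to minimize the asymptotic variance, as is done for semimartingale signals in [3, 14].
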